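# The Limits of Blocking in Robust Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ honest agents who play a $K$-armed bandit and exchange arm recommendations over a network that also contains malicious agents. For undirected networks and identical rewards, Vial, Shakkottai and Srikant gave a rule for blocking neighbors under which each malicious neighbor adds $O(\log(T)/\Delta)$ regret, where $\Delta$ is the arm gap.

We determine how far this guarantee extends when their blocking rule may be replaced by any other. If the agents' mean rewards can differ by an arbitrarily small amount, one malicious agent costs every rule $\Omega(K\log(T)/\Delta)$ on an undirected line. On a directed cycle, it costs $\Omega(\sqrt K\log(T)/\Delta)$ even if the agents differ only by a private reward baseline. A rule that pays much less has nearly linear regret on another instance, at arbitrarily large horizons. In particular, both published rules fail on the directed cycle with identical rewards. We give rules that match the two bounds up to a factor $\log n$, and a third that restores the $O(\log(T)/\Delta)$ cost on all strongly connected graphs when rewards are identical.

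## 1 Introduction

Gossip algorithms let a group of agents divide the work of exploring a bandit [4, 10]. Each agent permanently explores a *sticky set* of $S\approx K/n$ arms and occasionally asks a neighbor for its favorite arm. Once the best arm has spread, each agent has regret $O(S\log(T)/\Delta)$, compared with $O(K\log(T)/\Delta)$ in isolation. We ask whether this gain can be protected from malicious agents in two common situations.

**Example 1.** On a platform where users follow one another, recommendations travel along directed edges. A reviewer need not hear from the people who read her reviews.

**Example 2.** Users who agree on the best restaurant may still rate restaurants differently. One may be more generous throughout, or two may order the mediocre ones differently.

### 1.1 Robust multi-agent bandits on undirected graphs

If all recommendations are accepted, one malicious agent can make its neighbors explore all $K$ arms [11]. The remedy in [11] is to *block* a neighbor after a poor recommendation. Vial, Shakkottai and Srikant [12] showed that this rule can delay the best arm for a doubly exponential time on a line. They then changed the blocking rule, kept the rest of the algorithm, and proved

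$$R_T^{(i)}=O\Big((S+d_{\rm mal}(i))\frac{\log T}{\Delta}+\mathrm{poly}(K,n,m,1/\Delta)\Big).\tag{1}$$

Here $m$ counts the malicious agents and $d_{\rm mal}(i)$ counts those adjacent to $i$. The result assumes identical rewards and a connected, undirected graph of honest agents.

### 1.2 Objective and challenges

The proof of (1) rests on feedback. An agent's honest neighbors learn its favorite arm, so they stop recommending arms that it finds much worse. In Example 1 they may not learn that arm directly, and in Example 2 they may prefer another. Our objective is to decide whether some other rule can do without this feedback.

The counterexample in [12] follows the blocking schedule of one known rule. A general rule may randomize, count past offenses, forgive all neighbors at once, or choose its timing from the observed rewards. A lower bound must handle all of these, and the last one turns out to matter.

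### 1.3 Our contributions

**A lower bound for every blocking rule.** Suppose a rule has regret at most $C\alpha\log(T)/\Delta$ on noiseless instances where every agent already holds the best arm, with $\alpha$ the exploration parameter. Theorem 1 gives an instance with one malicious agent and a constant gap on which its regret is at least

$$T^{\,1-O(2^{-\Omega(H/C)})}$$

for arbitrarily large $T$. Here $H=\Theta(K)$ on an undirected line with slightly perturbed means, and $H=\Theta(\sqrt K)$ on a directed cycle with slightly shifted baselines.

**Failure of the existing rules on directed graphs.** The rules of [11, 12] are unaffected by baselines. They therefore have nearly linear regret on the directed cycle even with identical rewards (Corollary 2).

**Matching rules.** Theorem 2 gives a rule for each reward model. The table shows the best worst-case coefficient of $\log(T)/\Delta$ over all blocking rules, when $S=d_{\rm mal}(i)=1$ and $n$ is a sufficiently large polynomial in $K$.

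| Rewards across agents | Undirected graphs | Directed graphs |
|---|---|---|
| Identical | $O(1)$, by [12] | $O(1)$ |
| Shifted by a private baseline | $O(1)$, by [12] | $\tilde\Theta(\sqrt K)$ |
| Perturbed arm by arm | $\Theta(K)$ | $\Theta(K)$ |

The lower bounds cover every choice of the blocking subroutine in the algorithm of [11, 12]. They make no claim about algorithms that also change the messages or the way arms are pulled.

### 1.4 Other related work

Zhu et al. [13] and Hu et al. [8] obtain resilience by exchanging reward estimates and trimming outliers. The former allow directed graphs, but in both papers the gain from collaboration needs honest majorities in neighborhoods. Directed networks without malicious agents are studied in [9]. The closest lower bounds are those of [11, 12], each for one fixed rule. We know of none that covers all rules.

Several ingredients come from earlier work. From [12] we take the line with a common malicious neighbor, the use of progressively better mediocre arms, and the criteria of low play counts and a stable favorite. Malicious agents that simulate honest networks are standard in Byzantine agreement [6]. The polynomially small probability that the upper confidence bound (UCB) policy neglects the best arm is studied in [1, 5], and our UCB estimates follow [2, 3]. Scheduling actions by value is borrowed from leader election [7], where it also escapes a lower bound for comparison-based algorithms.

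### 1.5 Organization

Sections 2 and 3 give the model and the algorithm. Section 4 presents the lower bound, Section 5 the matching rules, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

**Communication network:** There are $n\ge2$ honest and $m$ malicious agents on a directed graph. An edge $u\to i$ means that $i$ can ask $u$ for a recommendation, and we call $u$ a neighbor of $i$. Undirected graphs have edges in both directions. Each honest agent has at most $\bar d$ neighbors, which it distinguishes by local *port* numbers.

**Assumption 1.** The subgraph of honest agents is strongly connected.

**Multi-armed bandit:** When agent $i$ pulls arm $k$, it receives an independent sample from a distribution $\nu_k$, plus a constant offset $o_k^{(i)}$. Write $\mu_k^{(i)}$ for the mean. Rewards are *identical* if all offsets vanish, *shifted* if $o_k^{(i)}$ does not depend on $k$, and *perturbed* in general. We say *$\epsilon$-shifted* or *$\epsilon$-perturbed* if all offsets lie in $[-\epsilon,\epsilon]$.

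**Assumption 2.** Rewards lie in $[0,1]$, and one arm $\star$ is the unique best arm of every honest agent. We set $\Delta=\min_i\min_{k\ne\star}(\mu_\star^{(i)}-\mu_k^{(i)})$.

**Objective:** If $I_t^{(i)}$ is the arm that $i$ pulls at time $t$, its regret is

$$R_T^{(i)}=\sup\ \mathbb E\sum_{t=1}^T\Big(\mu_\star^{(i)}-\mu^{(i)}_{I_t^{(i)}}\Big).$$

The supremum is over malicious strategies, which may depend on the entire past. The bound (1) holds in this sense.

## 3 Algorithm

Fix $\alpha\ge1$ and $\beta>1$, which asymptotic notation treats as constants. Let $A_j=\lceil j^\beta\rceil$. Phase $j$ consists of the times $A_{j-1}+1,\dots,A_j$. An agent's *active set* contains its $S$ sticky arms and two others.

**Algorithm 1** (from [11, 12]; phase $j$ at honest agent $i$).

1. At each time $t$, pull the active arm with the largest index $\hat\mu_k+\sqrt{\alpha\log(t)/s_k}$. Here $s_k$ and $\hat\mu_k$ are the number and average of all earlier rewards from $k$. An unpulled arm has infinite index.
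2. Let $B_j^{(i)}$ be the arm pulled most in this phase. Recommend it to anyone who asks at the end of the phase.
3. Use the blocking rule to select at most one neighbor, and ask it.
4. If the answer is not active, let it replace the non-sticky arm that was pulled less in this phase.

Ties are broken by a fixed order on the arms, so $B_j^{(i)}$ remains active in phase $j+1$.

**Assumption 3.** The arm $\star$ is sticky for some honest agent $i^\star$.

**Definition 1.** A *blocking rule* is any procedure for step 3 that uses the agent's own history, its private coins, and the parameters $n,m,K,S,\alpha,\beta$. Different agents may use different procedures. The history consists of the agent's sticky and active sets, pulls, rewards, requests and answers received. A rule is *shift-invariant* if adding a constant to all of an agent's rewards never changes its choices.

An *instance* specifies the rewards, the initial sets, the positions of the agents and the port numbers. Agents are not told their positions.

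The two published rules ask a random unblocked neighbor, and a block imposed in phase $j$ lasts until phase $\lceil j^\eta\rceil$, for a constant $\eta>1$. The rule of [11] blocks if the last answer differs from $B_j^{(i)}$. The rule of [12] blocks if that answer has been pulled at most $\kappa_j$ times and the agent's own recommendation has not changed since phase $\lfloor\theta_j\rfloor$. Both $\kappa_j$ and $\theta_j$ grow polynomially. These rules are shift-invariant, as are the other steps of Algorithm 1, so (1) also holds for shifted rewards.

## 4 Arbitrary blocking rules

Throughout this section $S=1$, and there is one malicious agent, the *hub*, which every honest agent can ask. We measure how much a rule tolerates by its regret on instances where communication is unnecessary.

**Definition 2.** An instance is *easy* if rewards are identical and deterministic and the best arm is sticky for every honest agent. For $C>0$, a rule has *cost at most $C$* on a network if, on each easy instance there, all honest agents satisfy $R_T^{(i)}\le C\alpha\log(T)/\Delta$ for all large $T$.

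### 4.1 Bad instances

Fix $\epsilon\in(0,1/8]$ and $H=2^\ell\ge2$, and put $\delta=\epsilon/(4H)$. Let $J(\gamma)\ge2$ be the least integer such that

$$\frac{A_j-A_{j-1}}3>1+\frac{\alpha\log A_j}{\gamma^2}\quad\text{for all }j\ge J(\gamma).\tag{2}$$

Then $J(\gamma)=\tilde O(\gamma^{-2/(\beta-1)})$. We treat two settings together.

- **(U)** The honest agents form an undirected line, $K\ge H+4$, and $J=J(1/4)$.
- **(D)** They form a directed cycle, $K\ge H(H+4)+1$, and $J=J(\delta)$.

In both we assume $n\ge(H+1)(J+\ell+2)$.

**Gadgets.** A gadget is a complete binary tree of *relays* with leaves $1,\dots,H$, together with a *guard*, which is the parent of the root. A node can ask its children, and in (U) also its parent. We add *loose ports* to the leaves and the guard until every node has two ports in (D), or three in (U). One loose port of each leaf is its *entrance*.

We use $H$ gadgets and assign $\ell+2$ different honest agents to each, one per height. A node runs Algorithm 1 with its own coins and with the procedure of the agent assigned to its height.

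A gadget has the following arms, which pay deterministic *reference values*.

- Two junk arms $z,z'$ pay $1/4$, and a base arm $c$ pays $1/2$.
- For $1\le q\le H$, the *decoy* $b_q$ pays $1/2+q\delta/H$ to a relay.
- In (D), the guard has these same values, and a further arm $a$ pays $1/2+2\delta$. Different gadgets use disjoint arms.
- In (U), we set $a=c$, and every decoy pays $1/2-\delta$ to the guard. All gadgets use the same arms.

Relays start with $\{c,z,z'\}$ and $c$ sticky. The guard starts with $\{a,z,z'\}$ and $a$ sticky. Thus each decoy improves on the previous one for a relay, while for the guard it falls short of $a$ by between $\delta$ and $2\delta$.

**The network.** Each ordering $g_1,\dots,g_H$ of the gadgets defines a *bad instance*. Arrange the honest agents as

$$\text{source},\ \text{buffer }1,\ \text{path }1,\ \dots,\ \text{buffer }H,\ \text{path }H.$$

In (D), edges point from left to right, and path $H$ connects back to the source. In (U), we append a buffer $H+1$ with one agent. Buffers $1,\dots,H$ have $J$ agents each, and the source has all remaining agents, at least $J$ of them.

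Path $q$ consists of the agents assigned to $g_q$. They take the places and port numbers of the nodes from leaf $q$ up to the guard. The entrance of leaf $q$ leads to buffer $q$, and in (U) a loose port of the guard leads to buffer $q+1$. Every path agent has one port left, which leads to the hub.

**The rewards.** The arm $\star$ pays $1$ with probability $3/4$ and $1/4$ otherwise. Unused arms pay $1/4$. Source agents start with $\star$ sticky and the junk arms of $g_1$. Agents in buffer $q$ start like the relays of $g_q$ (of any gadget, for buffer $H+1$).

In (U), relays receive the relay values and all other agents the guard values, so rewards are $\epsilon$-perturbed.

In (D), the common bandit gives each arm of $g_q$ its reference value plus $4(q-1)\delta$. Agents in buffer $q$ and path $q$ have offset $-4(q-1)\delta$, and source agents have offset zero. Rewards are $\epsilon$-shifted, and each path sees the reference values on its own arms.

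In both settings $\nu_\star$ has mean $13/16$, and no other arm pays anyone more than $5/8$. Assumptions 1–3 hold with $\Delta\ge1/8$.

### 4.2 Negative result

**Theorem 1.** *In setting (U) or (D), suppose a blocking rule has cost at most $C$, and let $\Gamma=2^{\lfloor H/\lceil36C\rceil\rfloor}$. Then on one of the bad instances, some honest agent $i$ has*

$$\limsup_{T\to\infty}\frac{\log R_T^{(i)}}{\log T}\ \ge\ 1-\frac{23\alpha}{\Gamma}.$$

*Proof sketch.* Appendix A compares two executions.

In an easy instance, the hub simulates all the relays of a gadget for one real guard. It inserts $b_1$ at leaf 1, waits for it to reach the guard, inserts $b_2$ at leaf 2, and so on. A decoy that arrives at time $t$ costs order $\log(t)/\delta$. To keep its cost at $C$, the rule must therefore let time square after every $O(C)$ decoys.

In the bad instance, path $q$ is the route of $b_q$, and the hub simulates the rest of the gadget. An agent must decide to ask before it sees the answer, so $\star$ crosses path $q$ no sooner than $b_q$ would have.

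An initial delay until time $t$ thus grows into a delay until $t^\Gamma$. Unlucky rewards at a single agent cause the initial delay with probability $\Omega(t^{-23\alpha})$. ∎

**Corollary 1.** *Suppose a blocking rule has regret $T^{o(1)}$ on every instance of one of the following classes.*

1. *For $\epsilon$-perturbed rewards on the line, its cost is $\Omega(\min\{K,n/\log n\})$.*
2. *For $\epsilon$-shifted rewards on the cycle, with $n$ at least a fixed polynomial in $K/\epsilon$, its cost is $\Omega(\sqrt K)$.*

**Corollary 2.** *For shift-invariant rules, the statements about the cycle hold with identical rewards. The rules of [11, 12] have cost $O(1)$. Their regret exponent in Theorem 1 is therefore at least $1-2^{-\Omega(\sqrt K)}$ on a directed cycle with identical rewards, and at least $1-2^{-\Omega(K)}$ on an $\epsilon$-perturbed line with $O(K\log K)$ agents.*

**Remark 1.** The negative result of [12] exhibits a large additive constant. In Theorem 1, logarithmic growth itself fails. The bad instances have a constant gap, while the easy instances used in the proof have gap $\delta$. Corollary 1 thus concerns a coefficient that is uniform over gaps, as in (1).

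**Remark 2.** The construction is consistent with (1). If a gadget from (D) were undirected, its relays could learn $a$ from the guard and would stop forwarding decoys.

## 5 Proposed blocking rules

### 5.1 Three rules

For $E\in\{2,4,16,\dots\}$, each term the square of the last, the phases $E<j\le E^2$ form an *epoch*. Agents ask only during its *sweep*, the phases $E<j\le2E$. The sweep begins with $P$ *slots* of $\lfloor E/P\rfloor$ phases each. Nobody asks outside the slots or in the last phase of a slot. Otherwise an agent asks its ports in cyclic order, skipping blocked ones.

Put $M=\lceil E^\rho\rceil$, where $\rho=\min\{1,\beta-1\}/4$. An answer received at the end of phase $j-1$ is *rejected* if the agent has pulled that arm at most $M$ times in total by the end of phase $j$.

**Rule I (identical rewards).** Take $P=M$. An agent is *awake* in slot $s$ if, in the phase before the slot, its recommended arm ends with an empirical mean within $2/M$ of $s/M$. An agent that is not awake blocks all ports. An awake agent blocks a port for the rest of the slot after rejecting one of its answers.

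**Rule II (shifted rewards).** Take $P=3\lceil\sqrt K\rceil\lceil\log_2n\rceil$. An agent is *steady* as long as its recommendation has not changed since phase $E$. In slot $s$, it blocks a port exactly when it is steady and has rejected at least $s$ distinct arms from that port during this sweep.

**Rule III (perturbed rewards).** Take $P=n$. An agent blocks a port for the rest of the slot after asking it once.

### 5.2 Positive result

**Theorem 2.** *Let Assumptions 1–3 hold and let $\alpha\ge3$. Under its reward model, each rule guarantees, for every honest $i$ and every $T$,*

$$R_T^{(i)}\le20\alpha\min\{K,\ S+2+Q\,d_{\rm mal}(i)\}\frac{\log T}{\Delta}+\mathrm{poly}(K,n,m,1/\Delta).$$

*Here $Q=7$ for Rule I, $Q=3\lceil\sqrt K\rceil\lceil\log_2n\rceil$ for Rule II, and $Q=n$ for Rule III. The polynomial depends only on $\alpha$ and $\beta$.*

*Proof sketch.* Appendix B shows that one sweep spreads $\star$ once the estimates are accurate. Under Rule III, each slot moves it one edge. Under Rule I, slot $s$ lifts every honest agent's favorite to a mean of about $\min\{s/M,\mu_\star\}$ or more.

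Under Rule II, an edge blocked in slot $s$ has carried $\sqrt K$ distinct rejected arms in the last $\sqrt K$ slots. There are only $K$ arms, so the ranges of their means cannot keep increasing along a path. Wherever they fail to increase, a shorter path is also holding back a better arm. This recursion doubles the required number of agents every $3\lceil\sqrt K\rceil$ slots. ∎

**Remark 3.** Rule I uses the common reward scale as a clock, which private baselines destroy. By Corollary 2, any rule with its guarantee must use absolute reward values. Rule II is shift-invariant, so $\tilde\Theta(\sqrt K)$ is also the best coefficient for shift-invariant rules with identical rewards.

## 6 Conclusion

Blocking limits a malicious neighbor to the cost of a constant number of arms when rewards are identical, or when they are shifted and the graph is undirected. With shifted rewards on directed graphs, the best possible number is $\tilde\Theta(\sqrt K)$. With perturbed rewards, no rule improves on the single-agent order in the worst case. We leave open the logarithmic gaps and the optimal dependence on $d_{\rm mal}(i)$ when it is large.

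## A Proofs from Section 4

In both appendices, each agent's successive rewards from each arm are drawn in advance.

### A.1 Bandit inequalities

**Lemma 1.** *Let $S=1$ and $j\ge J(\gamma)$.*

*(a) Suppose that throughout phase $j$, an active arm $k$ has empirical mean at least $y$ and the other active arms have empirical means at most $y-\gamma$, whenever these are defined. Then $B_j=k$.*

*(b) With deterministic rewards, an active arm within $2\gamma$ of the best active arm has been pulled at least $\alpha\log(A_{j-1})/(9\gamma^2)$ times by the end of phase $j$.*

*Proof.* In (a), another arm is pulled only if it has at most $\alpha\log(A_j)/\gamma^2$ earlier pulls. By (2), each of the two other arms takes less than a third of the phase.

For (b), consider the last time $t$ in the phase at which $B_j$ is pulled. By (2), its index is then at most $\gamma$ above the best active value. The arm in question has no larger index, so its count $s$ satisfies $\sqrt{\alpha\log(t)/s}\le3\gamma$. ∎

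### A.2 Ordering the gadgets

A node's *default answer* in phase $j$ is the arm it would recommend if its active set had never changed. This is deterministic, and by Lemma 1 it is the sticky arm when $j\ge J$.

Fix $j_0\ge J(\delta/H)$. We define phases $j_1,\dots,j_H$ and an ordering $g_1,\dots,g_H$ recursively. Given $j_0,\dots,j_{q-1}$, *trial $q$* runs a gadget on its own, with the reference values. For each $p\le q$, the entrance of leaf $p$ answers $b_p$ in all phases $j\ge j_{p-1}$. In all other cases a loose port gives its node's default answer. Trial 0 has only default answers at its loose ports.

Let $\sigma_q^g$ be the first phase of trial $q$ in which $b_q$ is active at the guard of gadget $g$. Among the gadgets not yet chosen, let $g_q$ maximize the median $\inf\{j:\mathbb P(\sigma_q^g\le j)\ge1/2\}$, and let $j_q$ be the maximum. Infinite values are allowed. Then $j_q\ge j_{q-1}$, and since $g_H$ is a candidate at every step,

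$$\mathbb P(\sigma_q^{g_q}\ge j_q)\ge\tfrac12,\qquad \mathbb P(\sigma_q^{g_H}\le j_q)\ge\tfrac12.\tag{3}$$

**Lemma 2.** *Fix a gadget and its coins. Modify trial $q-1$ by changing the answers at the entrance of leaf $q$ arbitrarily in phases $j\ge j_{q-1}$. Arms from outside the gadget may pay anything. In every phase before $\sigma_q$, the guard has the same active set as in trial $q-1$.*

*Proof.* Let $v_0$ denote the entrance, and let $v_1,\dots,v_r$ be the nodes from leaf $q$ to the guard. Put $s_0=j_{q-1}$. Let $s_u-1$ be the first phase $j\ge s_{u-1}$ at whose end $v_u$ asks $v_{u-1}$ in trial $q-1$, with $s_u=\infty$ if there is none.

Cut the link between $v_{u-1}$ and $v_u$, and let $V_u$ be the component containing $v_u$. A modification can affect $V_u$ only through an answer that $v_u$ requests from $v_{u-1}$. Suppose these answers are unchanged before phase $s_{u-1}$. Then $V_u$ behaves as in trial $q-1$ up to and including the request at the end of phase $s_u-1$. In particular, the recommendations of $v_u$ are unchanged before phase $s_u$. By induction on $u$, the guard's active set is unchanged before phase $s_r$.

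It remains to show $\sigma_q\le s_r$ when $s_r$ is finite. Trial $q$ is one such modification, so it contains all the requests just identified. For a relay, $b_q$ beats every other arm it can receive in that trial by at least $\delta/H$. By Lemma 1(a), a relay recommends $b_q$ from the first phase in which it is active. Hence $b_q$ is active at $v_u$ in phase $s_u$ for every $u$. ∎

### A.3 Low cost forces long delays

Write $L_q=\log A_{j_q}$.

**Lemma 3.** *If the rule has cost at most $C$, then $L_H\ge\Gamma L_0$ for all sufficiently large $j_0$.*

*Proof.* For each gadget, define an easy instance on the same network. All honest agents have the guard's reference values and initial set, and arms outside the gadget pay zero. The agent assigned to the guard is not at an end of the line, and its port to the root relay leads to the hub. The best arm is $a$, with gap $\delta$. These $H$ instances do not depend on $j_0$. We may therefore take $j_0$ so large that the cost bound holds on all of them for $T\ge A_{j_0}$.

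Assume $j_H<\infty$, since otherwise there is nothing to prove, and use the instance for $g_H$. The hub simulates the relays of trial $H$ for the guard, and answers $a$ to everyone else.

We check that the guard's honest neighbors give its default answers. From phase $J(\delta)$ on, all honest agents recommend $a$ by Lemma 1(a). Before then, these neighbors still have their initial active sets. In (U), this is because no decoy has been offered. In (D), a new arm must travel $n-1\ge J(\delta)$ edges from the guard to its predecessor, at most one per phase. The guard therefore behaves as in trial $H$.

Trials $H$ and $q$ agree through the pulls of phase $j_q$. By (3), with probability at least $1/2$, the decoy $b_q$ is active at the guard in some phase in $(j_{q-1},j_q]$. By Lemma 1(b), it is then pulled at least $\alpha L_{q-1}/(9\delta^2)$ times by time $A_{j_q}$. Each pull loses at least $\delta$. For $1\le r\le H$, it follows that

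$$\frac{\alpha}{18\delta}\sum_{q=0}^{r-1}L_q\ \le\ R^{(\text{guard})}_{A_{j_r}}\ \le\ \frac{C\alpha L_r}{\delta}.$$

Let $w=\lceil36C\rceil$. For $r\ge w$, the sum is at least $wL_{r-w}$, so $L_r\ge2L_{r-w}$. Iterating proves the lemma. ∎

### A.4 The best arm inherits the delays

Consider the bad instance for the ordering $g_1,\dots,g_H$. The hub answers each source or buffer agent with that agent's sticky arm. To an agent on path $q$, it supplies what trial $q-1$ of $g_q$ attaches to the remaining port: either default answers or a simulated subtree. In (U), a simulated child that asks its real parent receives the parent's actual recommendation. Simulated pulls of $\star$ pay zero.

Each simulated subtree interacts with only one real agent. Hence $\star$ can enter buffer $q+1$ only through the guard of path $q$.

Let $N=\lfloor16\alpha L_0\rfloor+1$, and let $\mathcal E$ be the event that all of the following hold.

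1. The first $N$ rewards of $\star$ at the last agent of buffer 1 equal $1/4$.
2. All running averages of the rewards of $\star$ at the last source agent are at least $3/4$.
3. For every $q$, the coins of the real and simulated nodes of $g_q$ give $\sigma_q^{g_q}\ge j_q$.

These conditions involve disjoint sets of independent variables. The second has an absolute probability $p_0>0$, because a random walk with positive drift stays nonnegative forever with positive probability. By (3) and $16\log4<23$,

$$\mathbb P(\mathcal E)\ge4^{-N}p_02^{-H}\ge p_02^{-H-2}A_{j_0}^{-23\alpha}.\tag{4}$$

**Lemma 4.** *On $\mathcal E$, the arm $\star$ is not active at the guard of path $q$ before phase $j_q$.*

*Proof.* **Step 1: The buffers.** Call a buffer agent a *boundary agent* if a path agent can ask it. We claim that a boundary agent gives default answers until $\star$ first becomes active there. We also claim that the last agent of buffer 1 gives default answers through phase $j_0$ in any case.

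In phases $j\le J$, boundary agents have their initial active sets. In (D), a new arm needs until phase $J+1$ to reach the end of a buffer. In (U), the only new arm that can be active by phase $j_0\ge J$ is $\star$, and it must first cross buffer 1.

Now let $j>J$. In (U), the active arms other than $c$ and $\star$ are junk arms, with gap $1/4$ to $c$, or decoys, with gap $\delta$. Decoys appear only after phase $j_0\ge J(\delta)$. Thus Lemma 1(a) gives the answer $c$ while $\star$ is absent.

In (D), the last source agent recommends only its initial arms. For $j\le J$ this follows from the length of the source. For $j>J$, condition 2 and Lemma 1(a) show that it recommends $\star$. Apart from $\star$, buffer $q$ therefore sees only its initial arms and arms of $g_1,\dots,g_{q-1}$. All of these other than $c$ are at least $\delta$ below $c$, so Lemma 1(a) again applies.

Finally, consider the last agent of buffer 1. After $N$ pulls of $\star$, its index for $\star$ is below $1/2$ at all times $t\le A_{j_0}$, by condition 1. The sticky arm $c$ has index at least $1/2$. Through phase $j_0$, then, every pull of $\star$ pays $1/4$, and the preceding argument treats it as a junk arm.

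**Step 2: The paths.** Let $\phi_q$ be the first phase in which $\star$ is active at the guard of path $q$. We prove $\phi_q\ge j_q$ by induction, and may assume $\phi_q<\infty$.

The entrance of path $q$ gives default answers before phase $j_{q-1}$. For $q=1$ this is Step 1, and for $q>1$ it follows from Step 1 and $\phi_{q-1}\ge j_{q-1}$. In (U), the buffer after the guard also gives default answers before phase $\phi_q$.

Up to the start of phase $\phi_q$, the real and simulated nodes of $g_q$ therefore run a modification of trial $q-1$ allowed by Lemma 2. The arm $\star$ does not occur in trial $q-1$. Hence $\phi_q\ge\sigma_q^{g_q}\ge j_q$. ∎

### A.5 Completing the proofs

*Proof of Theorem 1.* Take $j_0$ large and put $T=A_{j_0}^\Gamma$. Lemma 3 gives $A_{j_H}\ge T$. Since $A_{j-1}\ge2^{-\beta-1}A_j$ for $j\ge2$, Lemma 4 shows that on $\mathcal E$ the last guard misses $\star$ for at least $2^{-\beta-1}T$ of the first $T$ steps. By (4), its regret is at least

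$$p_0\,2^{-H-\beta-6}\,T^{1-23\alpha/\Gamma}.$$

The instance depends on $j_0$ only through the ordering of the gadgets, and some ordering occurs for infinitely many $j_0$. ∎

*Proof of Corollary 1.* Regret $T^{o(1)}$ requires $\Gamma\le23\alpha$, and hence $36C+1>H/\log_2(46\alpha)$. Take the largest admissible power of two for $H$. In (U), $J=O(1)$, so $H=\Omega(\min\{K,n/\log n\})$. In (D), $J$ is polynomial in $H/\epsilon$, so $H=\Omega(\sqrt K)$. ∎

*Proof of Corollary 2.* For a shift-invariant rule, deleting the offsets in (D) changes no action and no gap.

Now run either published rule on an easy instance. After finitely many phases, all honest agents recommend the best arm. An arm with gap $\gamma$ has at most $1+\alpha\log(t)/\gamma^2$ pulls by time $t$, so eventually every suboptimal answer causes a block. The phases $x_1<x_2<\cdots$ at which an agent subsequently receives such answers satisfy $x_{r+1}\ge x_r^\eta$. Between two of them, just two suboptimal arms are active. Summing their logarithmic costs gives a geometric series of order $\alpha\log(T)/\Delta$, with a constant depending only on $\eta$. Theorem 1 now applies with $C=O(1)$. ∎

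## B Proof of Theorem 2

Rule II is shift-invariant, so in analyzing Rules I and II we may assume identical rewards.

### B.1 Learning the arm statistics

Let $\tau$ be the least time such that, for all $t\ge\tau$ and $s\le t$, every honest agent's average of its first $s$ rewards from every arm is within $\frac34\sqrt{\alpha\log(t)/s}$ of the mean. A violation at $(t,s)$ with $t\ge x$ implies one at $(\max\{x,s\},s)$. For integers $x\ge1$, Hoeffding's inequality and $\alpha\ge3$ give

$$\mathbb P(\tau>x)\le2nK\sum_{s\ge1}\max\{x,s\}^{-9\alpha/8}\le4nKx^{-19/8}.$$

Thus $\mathbb E[\tau^2]=O(nK)$. For $t\ge\tau$, the index of an arm with mean $\mu$ and count $s\ge1$ lies in

$$\Big[\mu+\tfrac14\sqrt{\alpha\log(t)/s},\ \ \mu+2\sqrt{\alpha\log(t)/s}\Big].\tag{5}$$

In particular, an arm that is $\gamma$ below another active arm is pulled only if

$$s\le4\alpha\log(t)/\gamma^2.\tag{6}$$

Put $\xi=1/(KM)$. Since $M=\Theta(E^\rho)$ and the phases $j\ge E$ have length $\Omega(E^{4\rho})$, there is $E_\star=\mathrm{poly}(K,n,m,1/\Delta)$ such that all $E\ge E_\star$ satisfy

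$$M\ge144,\qquad M\ge1+\frac{4\alpha\log A_{E^2}}{\Delta^2},\qquad \lfloor E/P\rfloor\ge n\bar d,\tag{7}$$

$$\frac{A_j-A_{j-1}}{S+2}\ge1+\frac{4\alpha\log A_j}{\xi^2}\quad\text{for }E\le j\le E^2.\tag{8}$$

Call an epoch *good* if $E\ge E_\star$ and $A_{E-1}\ge\tau$. Every epoch after a good one is good.

**Lemma 5.** *In a good epoch, for $E\le j\le E^2$, the mean of $B_j$ is within $\xi$ of the best active mean and of its own empirical mean at the end of phase $j$. An active arm within $2/M$ of the best active mean has more than $M$ pulls by then.*

*Proof.* Consider the last time $t$ in the phase at which $B_j$ is pulled. By (8), it has at least $4\alpha\log(A_j)/\xi^2$ earlier pulls. By (5), its index is at most $\xi$ above its mean, and it is at least the best active mean. The definition of $\tau$ gives the claim about the empirical mean.

An arm within $2/M$ of the best has no larger index at time $t$. By (5), its count satisfies $\frac14\sqrt{\alpha\log(t)/s}\le3/M$. Hence $s\ge\alpha M^2\log(t)/144>M$. ∎

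By (7), $\xi<\Delta$. From the first good epoch on, an agent with $\star$ active therefore recommends it and keeps it forever.

For identical rewards, link two arms if their means differ by at most $\xi$. Define the *level* of an arm as the largest mean in its connected component. Levels are monotone in the mean and exceed it by at most $(K-1)\xi$. Only $\star$ has level $\mu_\star$.

An agent's level in phase $j$ is the level of $B_j$. By Lemma 5, this is also the level of its best active arm. During a good sweep we obtain three facts.

- **(F1)** An agent's level never decreases, and is within $1/M$ of the empirical mean of its recommendation.
- **(F2)** In the phase after an agent asks an honest neighbor, its level is at least the level that neighbor had when asked.
- **(F3)** A rejected arm has level more than $1/M$ below that of the rejecting agent.

Here (F1) and (F2) use that $B_j$ and the answer are both active in phase $j+1$. Fact (F3) uses the last statement of Lemma 5.

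A port that stays unblocked is asked within $\bar d$ phases. By (7), a slot is long enough for $n-1$ such steps in succession.

### B.2 Spreading the best arm

We show that under each rule, all honest agents hold $\star$ at the end of a good sweep.

**Rule III.** Every port is asked in every slot. So $\star$ advances at least one edge per slot along each honest path from $i^\star$.

**Rule I.** We show by induction that all honest levels are at least $y_s=\min\{s/M,\mu_\star\}$ after slot $s$. This is trivial for $s=0$, and the step is trivial if $y_s=y_{s-1}$. Otherwise $y_{s-1}=(s-1)/M$.

An agent that enters slot $s$ below $y_s$ has level in $[(s-1)/M,s/M)$, so it is awake by (F1). While it remains below $y_s$, any arm it rejects has level below $y_{s-1}$, by (F3). No honest neighbor recommends such an arm, so during this time it blocks no honest neighbor. Applying (F2) along a path from $i^\star$ lifts every agent to $y_s$ within the slot. Finally, $y_M=\mu_\star$.

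**Rule II.** Put $h=\lceil\sqrt K\rceil$. An agent's *initial level* is its level in phase $E$, which we regard as the end of slot 0. A simple honest path $p_0\to\cdots\to p_e$ *resists through slot $l$* if the level of $p_e$ at the end of slot $l$ is below the initial level of $p_0$. By (F1), it then resists through all earlier slots.

**Lemma 6.** *If $3hk\le P$, a path that resists through slot $3hk$ has at least $2^k$ edges.*

*Proof.* A resisting path has at least one edge, which settles $k=0$. Let $k\ge1$, put $l=3hk$, and let $y$ be the initial level of $p_0$.

**Step 1: One blocked edge per slot.** Call the number of distinct arms rejected from a port its *count*. In slot $s$, a steady agent asks a port only when its count is below $s$, so the count never exceeds $s$. Consequently every port starts each slot unblocked and stays so until it is asked.

Set $u_0=0$. Let $u_s$ be the least $u>u_{s-1}$ such that $p_u$ blocks $p_{u-1}$ at some point in slot $s$. We claim that for $1\le s\le l$, this index exists and $p_{u_s-1}$ ends slot $s$ with level at least $y$.

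Indeed, $p_{u_{s-1}}$ reaches level at least $y$ early in slot $s$. For $s=1$ it starts there, and for $s>1$ it gets there by its first request to its predecessor. By (F2), this bound then passes along the following edges for as long as they are never blocked in slot $s$. It cannot reach $p_e$, because the path resists. This proves the claim.

**Step 2: Counting arms.** Let $\lambda_s$ be the initial level of $p_{u_s}$. For $h<s\le l$, let $x_s$ be the level of $p_{u_s-1}$ at the end of slot $s-h$.

When $p_{u_s}$ blocks its predecessor in slot $s$, it is still steady and the count is $s$. The count was at most $s-h$ at the end of slot $s-h$. So at least $h$ distinct arms were recommended on this edge after slot $s-h$ and rejected. By (F1) and (F3), their levels lie in $[x_s,\lambda_s)$.

Call $s$ a *descent* if $x_s<\lambda_{s-1}$. If $s$ is not a descent, then $[\lambda_{s-1},\lambda_s)$ contains the levels of at least $h$ arms. A run of $h$ consecutive non-descents would give $h^2\ge K$ distinct suboptimal arms, which is impossible. Hence $(l-2h,l]$ contains at least two descents.

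**Step 3: Recursion.** For a descent $s$ in this range, the subpath from $p_{u_{s-1}}$ to $p_{u_s-1}$ resists through slot $s-h>3h(k-1)$. By induction it has at least $2^{k-1}$ edges. Different descents give disjoint subpaths, so $e\ge2^k$. ∎

A simple path from $i^\star$ has fewer than $n$ edges, so it cannot resist through slot $P=3h\lceil\log_2n\rceil$. Every honest agent therefore reaches level $\mu_\star$.

### B.3 Bounding the regret

Let $E_0$ be the parameter of the first good epoch. The preceding epoch is not good, so $\sqrt{E_0}\le\max\{E_\star,\tau^{1/\beta}+1\}$. The regret through the first good sweep is thus at most

$$\mathbb E[A_{2E_0}]=O\big(E_\star^{2\beta}+\mathbb E[\tau^2]\big)=\mathrm{poly}(K,n,m,1/\Delta).$$

Afterwards all honest agents recommend $\star$ forever. For the rest of that epoch their active sets are fixed.

Consider a later epoch. By (6) and (7), a suboptimal arm is pulled only when it has at most $M-1$ earlier pulls. If it is pulled at all in the epoch, its total therefore stays at most $M$ throughout, and it is rejected whenever it is received. So every suboptimal arm pulled was either active at the start of the epoch or rejected from a malicious port.

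Each port supplies at most $Q$ distinct rejected arms in the sweep:

- Under Rule I, the agent is awake only if $|s/M-\mu_\star|\le3/M$. There are at most seven such slots, each with at most one rejection per port.
- Under Rule II, the agent stays steady, so the count is at most $P$.
- Under Rule III, the port is asked at most $n$ times.

After the first good sweep, agent $i$ thus pulls at most $\min\{K,S+2+Q\,d_{\rm mal}(i)\}$ suboptimal arms per epoch. Let $t_E=\min\{T,A_{E^2}\}$. By (6), an arm with gap $\gamma\ge\Delta$ contributes at most

$$\gamma+\frac{4\alpha\log t_E}{\gamma}\le\frac{5\alpha\log t_E}{\Delta}$$

to the regret in that epoch.

It remains to sum $\log t_E$ over the epochs that start by time $T$. The last one contributes at most $\log T$. Each earlier one contributes at most $\frac32\beta\log E^2$. The numbers $\beta\log E^2$ double from one epoch to the next and are at most $\log T$, so these epochs contribute at most $3\log T$ in total. The sum is at most $4\log T$, which gives the constant $20\alpha$. All the bounds hold for every malicious strategy. ∎
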